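# Optimizing F-Measures: The Decision-Theoretic Approach Needs No Accurate Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An F-measure can be maximized by fitting a classifier to the training data, or by fitting a probability model and maximizing the expected F-measure on the test set. Since Ye et al. (2012), the choice has been regarded as a trade-off. The first approach tolerates misspecification, while the second handles rare classes, small test sets and covariate shift better, provided its model is accurate. We show that this proviso can be dropped. Given any model class whose threshold classifiers have VC dimension $d$, we learn one randomized probability model whose decision-theoretic predictions are within $O(\epsilon)$ of the best that either approach can obtain from the class. This holds for every distribution, at every test set size, and across a given finite family of covariate shifts. For confidence $1-\delta$, a training set with $(d+\ln\frac1{\epsilon\delta})/\epsilon^2$ expected positive examples suffices, however rare the positive class is. This is optimal up to the additive logarithm. In contrast, a method that selects a member of the class, as both approaches usually do, can need unboundedly many positive examples as the class becomes rarer.

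## 1. Introduction

When only a small fraction of the items in a collection are of interest, a classifier is usually judged by an F-measure. The F-measure is computed from a whole test set, so the best label for one item depends on the others.

Ye et al. (2012) separated the learning methods for F-measures into two groups. Empirical utility maximization (EUM) chooses an *instance classifier*, which labels one item at a time, by its F-measure on the training data. The decision-theoretic approach (DTA) of Lewis (1995) estimates label probabilities and outputs the labeling of the test set with the highest expected F-measure, which makes it a *set classifier*. Ye et al. proved that the two agree on large test sets when the true probabilities are known. Their experiments favored EUM under misspecification. With a good model, they favored DTA for rare classes on small test sets and under covariate shift. They asked how inaccurate models affect optimal predictions, which approach should be used when, and what happens with few instances.

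Later theory has kept this division. Guarantees for EUM can be stated relative to the best classifier in a class, with no assumption on the distribution (Ye et al., 2012; Parambath et al., 2014). Guarantees for DTA require the estimated probabilities to converge to the true ones (Natarajan et al., 2016), or contain their $L_1$ error as an additive term (Dembczyński et al., 2017; Dai & Li, 2023). The recent online bounds of Kotłowski et al. (2026) also contain this error. Under misspecification it does not vanish.

The closest work outside this area is on omniprediction (Gopalan et al., 2022). A model that is calibrated, and whose residuals are uncorrelated with a class of hypotheses, competes with that class under many losses (Gopalan et al., 2023). Calibration on threshold sets is enough, and near-optimal sample bounds are known (Okoroafor et al., 2025; Noarov & Roth, 2026). These results concern instance classifiers and averages of per-instance losses, or combinations of a few such averages (Hu et al., 2023). They do not cover a rule in which each probability affects every decision. They also bound absolute errors, whereas an F-measure requires errors that are small relative to the positive rate $\pi$.

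In this paper, we show that DTA with a suitably learned model has the advantages of both approaches. In Section 2, we state this result and give its main ingredient, a description of how the optimal prediction moves when one probability changes. It implies that the performance of DTA depends on the true probabilities only through their averages over threshold sets, with a Lipschitz constant that is independent of the test set size.

In Section 3, we give an algorithm that matches these averages to within $O(\epsilon\pi)$, from a number of positive examples that is independent of $\pi$. It runs in polynomial time given a cost-sensitive classification oracle.

In Section 4, we compare the approaches through lower bounds. The sample size is optimal up to an additive logarithm. Neither a method that selects a model from the class, nor any instance classifier, can give the same guarantee.

## 2. Theoretical Analysis

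Examples are drawn i.i.d. from an unknown distribution $P$ on $\mathcal X\times\{0,1\}$. Let $\eta(x)=P(1|x)$ and $\pi=P(Y=1)>0$. There are $m$ training examples and $n$ test instances. We write $\mathrm I(\cdot)$ for the indicator function and assume measurability throughout. For $\beta\in(0,\infty)$ and $b=\beta^2$,

$$F_\beta(\mathbf s,\mathbf y)=\frac{(1+b)\sum_i s_iy_i}{\sum_i s_i+b\sum_i y_i},\qquad \mathbf s,\mathbf y\in\{0,1\}^n.$$

The ratio $0/0$ may be given any fixed value in $[0,1]$. The letter $C$ denotes absolute constants, and $C_\beta$ denotes quantities of the form $C(\beta^{-2}+\beta^4)$. Both may change between occurrences.

For $\mathbf r\in[0,1]^n$, let $f(\mathbf s;\mathbf r)$ be the expectation of $F_\beta(\mathbf s,\mathbf y)$ when the $y_i$ are independent with means $r_i$. Let $\mathbf s^*(\mathbf r)$ be the lexicographically largest maximizer of $f(\cdot\,;\mathbf r)$. A *model* is a function $q:\mathcal X\to[0,1]$. It defines the set classifier

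$$\mathrm{DTA}_q(x_1,\dots,x_n)=\mathbf s^*(q(x_1),\dots,q(x_n)).$$

It also defines the family $\mathcal T_q$ of threshold classifiers $\mathrm I(q(x)>\theta)$ and $\mathrm I(q(x)\ge\theta)$, $\theta\in\mathbb R$. A *randomized model* uses a fresh random seed for each instance. For any classifier $\sigma$, let $U_{n,\beta}(\sigma;P)$ be its expected $F_\beta$ on $n$ i.i.d. examples from $P$. Proofs are given in the Appendix.

### 2.1. One Model for Both Approaches

Let $\mathcal Q$ be any class of models, let $\mathcal H=\bigcup_{q\in\mathcal Q}\mathcal T_q$, and let $d$ be the VC dimension of $\mathcal H$. For logistic regression, $\mathcal H$ consists of the linear classifiers. Any class of binary classifiers is also an admissible $\mathcal Q$.

To include domain adaptation, let $\mathcal W$ be a finite set of functions $w:\mathcal X\to[0,1]$ that contains the constant $1$. Let $P_w$ have density proportional to $w(x)$ with respect to $P$. Let $\kappa_w=\mathrm E[w(X)\mid Y=1]$, which we assume is positive. Without shift, $\mathcal W=\{1\}$ and $\kappa_1=1$. For $\epsilon,\delta\in(0,\frac12]$, put

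$$D=d+\ln\frac{|\mathcal W|}{\epsilon\delta}.$$

**Theorem 1.** *There is a learner that, given $\mathcal Q$, $\mathcal W$, $\epsilon$ and $m$ training examples, returns a randomized model $p$ with the following property. Let $P$ be any distribution with $\pi m\ge D/\epsilon^2$, and let $q\in\mathcal Q$. With probability at least $1-\delta$, for all $n\ge1$, all $\beta>0$ and all $w\in\mathcal W$,*

$$U_{n,\beta}(\mathrm{DTA}_p;P_w)\ \ge\ \sup_{\sigma\in\mathcal T_q\cup\{\mathrm{DTA}_q\}}U_{n,\beta}(\sigma;P_w)\ -\ \frac{C_\beta\,\epsilon}{\kappa_w}.$$

The competitor $q$ may be chosen with full knowledge of $P$. So for each $n$, $\beta$ and $w$, the model $p$ competes with the best classifier in $\mathcal H$, which bounds what EUM can achieve. It also competes with the best rule $\mathrm{DTA}_q$, which bounds what any way of fitting a model in $\mathcal Q$ can achieve for DTA. If $\eta\in\mathcal Q$, then $\mathrm{DTA}_p$ is nearly optimal among all set classifiers, at all test set sizes at once.

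The learner is not told $\pi$, $n$ or $\beta$, and the prediction step is not told $w$. The model $p$ need not be close to $\eta$.

### 2.2. Monotonicity of Optimal Predictions

The difficulty in analyzing DTA is that $\mathbf s^*$ is discontinuous. A tiny change in one probability can change many predictions. We show that these changes follow a simple pattern.

Fix $n-1$ of the probabilities, sorted as $r_1\ge\dots\ge r_{n-1}$ with ties broken by position, and let the remaining probability $u$ vary. By the ranking principle of Lewis (1995), $\mathbf s^*$ is described by a pair $(e,j)$. Here $e\in\{0,1\}$ is the prediction for the varying instance, and the first $j$ other instances are predicted positive. Call the pair *exceptional* if $e=j=0$, or if $e=1$ and $j+1<\beta^4$. For $\beta\le1$, only the empty prediction is exceptional.

**Lemma 2.** *Each pair is chosen on an interval of values of $u$, possibly empty. As $u$ increases from $0$ to $1$, the non-exceptional pairs that are chosen appear in the following order: first pairs $(0,j)$ with $j$ increasing, then pairs $(1,j)$ with $j$ decreasing.*

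Thus a rejected instance makes the rule more generous to the others as its probability rises. An accepted instance makes it stricter.

### 2.3. The Effect of Inaccurate Models

Fix a distribution of instances. For $a:\mathcal X\to[0,1]$, write $U_{n,\beta}(\sigma;a)$ for the expected $F_\beta$ when labels are generated with $P(1|x)=a(x)$. For a model $q$ and a bounded function $a$, define

$$\|a\|_q=\sup_{h\in\mathcal T_q}\big|\mathrm E[a(X)h(X)]\big|.$$

**Theorem 3.** *Let $q,a_0,a_1:\mathcal X\to[0,1]$ with $\mathrm E a_0>0$. For all $n$, all $\beta$, and all $\sigma\in\mathcal T_q\cup\{\mathrm{DTA}_q\}$,*

$$\big|U_{n,\beta}(\sigma;a_1)-U_{n,\beta}(\sigma;a_0)\big|\ \le\ 2(13+4\beta^4)(1+\beta^{-2})\,\frac{\|a_1-a_0\|_q}{\mathrm E a_0}.$$

No relation is assumed between the model $q$, which makes the decisions, and the functions $a_0,a_1$, which generate the labels. This is what lets us compete with misspecified models.

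**Corollary 4.** *For every model $q$ and all $n$ and $\beta$,*

$$U_{n,\beta}(\mathrm{DTA}_\eta;P)-U_{n,\beta}(\mathrm{DTA}_q;P)\le C_\beta\,\frac{\|\eta-q\|_q+\|\eta-q\|_\eta}{\pi}.$$

Both norms are at most the $L_1$ error, and they can be of smaller order. Suppose $\eta(X)$ is uniform on $[0,1]$ and $q$ rounds it to the midpoints of bins of width $\lambda$. The $L_1$ error is $\lambda/4$, while the two norms are $0$ and $\lambda^2/8$.

## 3. Algorithms

Theorem 3 makes the indistinguishability argument of Gopalan et al. (2023) available for set classifiers. We need residuals that nearly cancel on the threshold sets of the competitor, and also on those of the learned model. The first condition is multiaccuracy (Hébert-Johnson et al., 2018). The second is a form of threshold calibration (Okoroafor et al., 2025). As in Kim et al. (2022), we handle shifts by including the weights $w$ in these conditions.

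Uniform convergence over the whole training set would cost a factor $\ln(1/\pi)$. We avoid it by fitting the training instances and the query together. Uniform convergence is then needed only over the positive examples.

### 3.1. A Leave-One-Out Score

Let $L=\lceil\epsilon^{-2}\rceil$, let $\mathrm{clip}$ be projection onto $[0,1]$, and let $\phi_j(v)=\mathrm{clip}(Lv-j+1)$. Define two families of tests, viewed as functions of $(x,v)$:

$$\mathcal C=\{\pm w(x)\phi_j(v):w\in\mathcal W,\ 0\le j\le L\},\qquad \mathcal G=\{\pm w(x)h(x):w\in\mathcal W,\ h\in\mathcal H\}.$$

Since $\phi_0=1$, the constants $\pm1$ belong to $\mathcal C$.

Algorithm 1 pools a labeled sample $S$ with a query $x$ and reveals labels one at a time. In round $t$, let $A_t$ be the points whose labels have been revealed, and let $B_t$ be the rest. For $\mathbf v\in[0,1]^{B_t}$, put

$$R_t(\mathbf v)=\max_{g\in\mathcal G}\Big[\frac1{|B_t|}\sum_{i\in B_t}v_i\,g(x_i)-\frac1{|A_t|}\sum_{i\in A_t}y_i\,g(x_i)\Big]\ \ge 0. \tag{1}$$

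---

**Algorithm 1** $\ \mathrm{Score}(S,x)$

1. Index the $N=|S|+1$ pooled points in random order, and set $N_0=\lfloor N/4\rfloor$.
2. Draw $\tau$ uniformly from $\{N_0,\dots,2N_0-1\}$. Draw a uniformly random sequence $i_1,\dots,i_\tau$ of distinct members of $S$.
3. **For** $t=N_0,\dots,\tau$:
   - Let $A_t=\{i_1,\dots,i_t\}$, and let $B_t$ be the rest of the pool.
   - Let $c_t=\sum_{c\in\mathcal C}\omega_t(c)\,c$, where $\omega_t$ is the distribution with $\omega_t(c)\propto\exp\big(\epsilon\sum_{t'=N_0}^{t-1}\gamma_{t'}(c)\big)$.
   - Set $\mathbf v^1=\mathbf 0$. **For** $l=1,\dots,N^2$, let $g^l$ attain the maximum in $R_t(\mathbf v^l)$, and for $i\in B_t$ set
   $$v_i^{l+1}=\mathrm{clip}\Big(v_i^l+\frac{c_t(x_i,v_i^l)-g^l(x_i)}{2N}\Big).$$
   - **If** $t<\tau$, let $i=i_{t+1}$ and set $\gamma_t(c)=N^{-2}\sum_{l=1}^{N^2}(y_i-v_i^l)\,c(x_i,v_i^l)$.
4. **Return** the query's coordinate of $\mathbf v^l$ from round $\tau$, with $l$ uniform on $\{1,\dots,N^2\}$.

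---

The outer loop is exponential weights over calibration tests, as in Okoroafor et al. (2025). The inner loop is online gradient descent (Zinkevich, 2003), used to replace a fixed point by an average in the manner of expected variational inequalities (Zhang et al., 2025).

Each evaluation of (1) takes $2|\mathcal W|$ calls to an oracle that maximizes $\sum_i\alpha_ih(x_i)$ over $h\in\mathcal H$ for given real weights $\alpha_i$. This is the cost-sensitive problem to which EUM itself reduces (Parambath et al., 2014). One score costs $O(|\mathcal W|N^3)$ calls and polynomial additional time.

**Lemma 5.** *Let $T$ be any list of $N\ge4$ examples, $K$ of them positive. Let $v_i=\mathrm{Score}(T_{-i},x_i)$, where $T_{-i}$ omits example $i$. For every $c\in\mathcal C\cup\mathcal G$,*

$$\sum_{i=1}^N\mathrm E\big[(y_i-v_i)\,c(x_i,v_i)\big]\le C\,(\epsilon K+D/\epsilon).$$

The bound does not involve the number of negative examples.

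### 3.2. From Scores to a Probability Model

Let $S_t$ be the first $t$ training examples. Given a test instance $x$, draw $t$ uniformly from $\{\lfloor m/2\rfloor,\dots,m-1\}$ and $\xi$ uniformly from $[0,1)$. Set

$$v(x)=\mathrm{Score}(S_t,x),\qquad p(x)=\frac{\lfloor Lv(x)+\xi\rfloor}{L}. \tag{2}$$

This $p$ is the model of Theorem 1. Averaging a leave-one-out rule over $t$, and analyzing it with a forward and a reverse martingale, is an idea of Aden-Ali et al. (2023). Mathiasen et al. (2026) used it to obtain the optimal agnostic bound for classification error.

**Theorem 6.** *Suppose $\pi m\ge D/\epsilon^2$, and fix $q\in\mathcal Q$. With probability at least $1-\delta$ over the training set, for all $w\in\mathcal W$ and all $h\in\mathcal T_q\cup\mathcal T_p$,*

$$\big|\mathrm E[\,w(X)\,(Y-v(X))\,h(X)\,]\big|\le C\epsilon\pi.$$

*The expectation is over a fresh example and its seed, which $v$ and $p$ share.*

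The rounding in (2) leaves only $O(L)$ threshold sets to control. Its step $1/L$ can be far larger than $\pi$, but because it is unbiased it costs little.

**Lemma 7.** *Let $\mathbf v\in[0,1]^n$, and round its coordinates independently as in (2) to obtain $\mathbf p$. Then*

$$\mathrm E\,f(\mathbf s^*(\mathbf p);\mathbf v)\ge\max_{\mathbf s}f(\mathbf s;\mathbf v)-C_\beta/\sqrt L.$$

## 4. Comparison of the Approaches

### 4.1. Optimality of the Rate

Write $k=\pi m$ for the expected number of positive training examples, and suppose $k\ge d$. Taking $\mathcal W=\{1\}$ and $\delta=\epsilon$ in Theorem 1 bounds the expected shortfall of $\mathrm{DTA}_p$ by $C_\beta\sqrt{(d+\ln k)/k}$, at every $n$.

**Theorem 8.** *For each $\beta$ there is $c_\beta>0$ such that the following holds for every $\mathcal Q$ with $d\ge4$, every $\pi\le1/(1+\beta^2)$, and every $m\ge d/\pi$. For any learner of set classifiers $\hat\sigma$ and all large enough $n$, some $P$ with positive rate $\pi$ has*

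$$\sup_{h\in\mathcal H}U_{n,\beta}(h;P)-\mathrm E\,U_{n,\beta}(\hat\sigma;P)\ge c_\beta\sqrt{d/k}.$$

For fixed $\beta$, the bounds match up to a constant whenever $d\ge\ln k$. Competing with both approaches, without knowing $n$, is then no harder than competing with EUM on large test sets.

### 4.2. Rare Classes

Call a learner *proper* if it selects some $q\in\mathcal Q$ from the training data and predicts with $\mathrm{DTA}_q$ or a member of $\mathcal T_q$. This covers exact EUM and the three methods $\mathrm{ML}^\delta$, $\mathrm F^\delta$ and $\mathrm{ML}^E$ of Ye et al. (2012).

**Theorem 9.** *There is a class $\mathcal Q$ with $d=2$ such that, for each $\beta$ and each $\zeta\in(0,1)$, there is $c>0$ with the following property. Let $\pi$ be small enough and let $\pi m\le c\ln(1/\pi)$. For any proper learner $\hat\sigma$ and all large enough $n$, some $P$ with positive rate $\pi$, noiseless labels and $\eta\in\mathcal Q$ has $\mathrm E\,U_{n,\beta}(\hat\sigma;P)\le\zeta$.*

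On the same problems, $\mathrm{DTA}_p$ reaches expected F-measure $1-\zeta$ from a number of positive examples that depends only on $\beta$ and $\zeta$. The gain comes from leaving the class $\mathcal Q$. The proof adapts the coupon-collector bounds known for proper learning under classification error (Bousquet et al., 2020; see also Hanneke et al., 2024).

### 4.3. Domain Adaptation

Leaving the class is not enough for the full guarantee. A set classifier is also necessary.

**Proposition 10.** *There are a distribution $P$ on two points and a weight $w$ with $\kappa_w=\frac12$ such that, as $n\to\infty$, every randomized instance classifier has $F_1$ at least $0.08$ below that of the best threshold of $\eta$, under $P$ or under $P_w$.*

## 5. Conclusion

The sensitivity of DTA to misspecification comes from how its model is usually fitted. With the model of Section 3, DTA is as robust as EUM at a nearly optimal rate. It keeps its advantages on small test sets and under covariate shift, and the number of positive examples it needs does not grow with the imbalance.

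Several questions remain. Our model is randomized, and its polynomial evaluation cost is too high for large data sets, so a practical deterministic version would be valuable. We do not know whether the additive $\ln(1/\epsilon)$ is necessary, whether the dependence on $\beta$ and $\kappa_w$ is tight, or which other metrics satisfy an analogue of Lemma 2.

## Appendix: Proofs

### A.1. Proof of Lemma 2

Suppose $\mathbf s$ has $k$ ones, with $s_i=1$ and $s_{i'}=0$. Exchanging these two predictions changes $f$ by $(r_{i'}-r_i)\,\mathrm E[(1+b)/(k+b+bS')]$, where $S'$ is the sum of the remaining labels. Hence $\mathbf s^*$ selects a prefix of the instances sorted by decreasing probability, with ties broken by position. This justifies the description by pairs.

The value of a pair is $(1-u)f_0+uf_1$, where $f_0$ and $f_1$ are its values when the varying label is $0$ and $1$. These values are affine in $u$, and ties are broken by a fixed order. So each pair is chosen on an interval.

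Suppose a pair with values $(f_0,f_1)$ is chosen at $u$, and a different pair with values $(f_0',f_1')$ is chosen at $u'>u$. The value of the second minus that of the first is at most $0$ at $u$ and at least $0$ at $u'$. It cannot vanish at both points, because the tie would be broken in the same way. Therefore

$$f_0'\le f_0\quad\text{and}\quad f_1'\ge f_1,\quad\text{with at least one inequality strict.} \tag{3}$$

For $t\in(0,1)$, put $z=t^b$ and

$$G=\prod_{l<n}(1-r_l+r_lz),\qquad \rho_l=\frac{r_lz}{1-r_l+r_lz},\qquad Q_j=\sum_{l\le j}\rho_l,\qquad \bar Q_j=\sum_{j<l<n}\rho_l.$$

With $S=\sum_{l<n}y_l$, we have $\mathrm Ez^S=G$ and $\mathrm E[y_lz^S]=G\rho_l$. Using $1/\alpha=\int_0^1t^{\alpha-1}dt$, a pair with $k=j+e\ge1$ has

$$f_0=(1+b)\int_0^1t^{k-1}GQ_j\,dt,\qquad f_1=(1+b)\int_0^1z\,t^{k-1}G\,(Q_j+e)\,dt. \tag{4}$$

For a positive function $\psi$ on $(0,1)$, write $\langle z\rangle_\psi=\int z\psi/\int\psi$. Since $z$ increases with $t$, Chebyshev's association inequality gives

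$$\langle z\rangle_{\psi'}\ge\langle z\rangle_\psi\quad\text{whenever }\psi'/\psi\text{ is nondecreasing.} \tag{5}$$

The following three claims give the stated order.

**Claim 1.** *If $1\le j\le j'$, then no pair $(e,j')\ne(0,j)$ is chosen before $(0,j)$.*

Suppose one is. If $r_1=0$, both pairs have $f_0=0$, and $(0,j)$ has $f_1=0$. This contradicts (3). If $r_1>0$, all four values are positive, and (3) says that $f_1/f_0$ is strictly larger for $(0,j)$.

For $r_l\ge r_{l'}>0$, the ratio $\rho_l/\rho_{l'}$ is nonincreasing in $z$, because its derivative has the sign of $r_{l'}-r_l$. So $\rho_{l'}/Q_j$ is nondecreasing for each $l'>j$, and hence so is $Q_{j'}/Q_j$. Apply (5) with $\psi=t^{j-1}GQ_j$ and $\psi'=t^{j'+e-1}GQ_{j'}$. By (4), the ratio $f_1/f_0$ equals $\langle z\rangle_\psi$ for $(0,j)$, and it is at least $\langle z\rangle_{\psi'}$ for $(e,j')$. This is a contradiction.

**Claim 2.** *If $j'<j$, then $(1,j')$ is not chosen before $(0,j)$.*

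If they are chosen at $u$ and $u'$ respectively, the prefix property gives $u\ge r_{j'+1}\ge r_j\ge u'$.

**Claim 3.** *If $j<j'$ and $j+1\ge b^2$, then $(1,j)$ is not chosen before $(1,j')$.*

Put $\bar f_y=1-\frac{b}{1+b}f_y$ for $y=0,1$. For the pair $(1,j)$, with $k=j+1$,

$$\bar f_y=\mathrm E\,\frac{k+b\sum_{j<l<n}y_l}{k+bS+by}=\int_0^1z^y\,\psi_j\,dt,\qquad \psi_j=t^{k-1}G\,(k+b\bar Q_j).$$

These values are positive. By (3), $\bar f_1/\bar f_0=\langle z\rangle_{\psi_j}$ is strictly smaller for a pair chosen later. By (5), it therefore suffices to show that $\psi_{j+1}/\psi_j$ is nondecreasing whenever $k=j+1\ge b^2$.

Write $\rho=\rho_{j+1}$, $A=k+1+b\bar Q_{j+1}$ and $B=k+b\bar Q_{j+1}+b\rho$. Then $\psi_{j+1}/\psi_j=tA/B$. Let $V=\sum_{j+1<l<n}\rho_l(1-\rho_l)$, so that $0\le bV\le A$. Since $t\,d\rho_l/dt=b\rho_l(1-\rho_l)$ and $A-B=1-b\rho$,

$$t\frac{d}{dt}\ln\frac{tA}{B}=1-\frac bB\Big[\frac{bV}{A}(1-b\rho)+b\rho(1-\rho)\Big].$$

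The bracket is at most $\max(0,1-b\rho)+b\rho\le\max(1,b)$. Also $B\ge k\ge\max(1,b^2)\ge b\max(1,b)$. So the derivative is nonnegative. ∎

### A.2. Proofs of Theorem 3 and Corollary 4

Let $a_\lambda=(1-\lambda)a_0+\lambda a_1$. Given the instances, the expected F-measure is multilinear in the label probabilities. Hence

$$\frac d{d\lambda}U_{n,\beta}(\sigma;a_\lambda)=\sum_{i=1}^n\mathrm E\big[(a_1-a_0)(x_i)\,\Delta_i(q(x_i))\big]. \tag{6}$$

Here the examples other than $i$ are generated using $a_\lambda$, independently of $x_i$. The quantity $\Delta_i(u)$ is the change in $F_\beta$ when $y_i$ goes from $0$ to $1$, for the prediction that $\sigma$ makes when $q(x_i)=u$.

Condition on the other instances and their labels. Let $S$ be the number of positives among them, and put $M=(1+b)/(b(S+1))$. Suppose the prediction has $k\ge1$ ones, gives label $e$ to instance $i$, and selects $T$ of the other positives. Then

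$$\Delta_i=\frac{(1+b)\,e}{k+bS+b}-T\cdot\frac{(1+b)\,b}{(k+bS)(k+bS+b)}. \tag{7}$$

Both terms lie in $[0,M]$, so $|\Delta_i|\le M$. For the empty prediction, $|\Delta_i|\le\mathrm I(S=0)\le M$.

We next bound the total variation of the step function $\Delta_i$ on $[0,1]$. For a threshold classifier there is at most one jump, so the variation is at most $2M$.

For $\mathrm{DTA}_q$, consider either of the two monotone phases in Lemma 2. The first term of (7) is monotone in $j$, so it varies by at most $M$. In the second term, $T\in[0,S]$ is nondecreasing in $j$. If $S=0$ the term vanishes. Otherwise its other factor is nonincreasing in $j$ and lies in $[0,M/S]$. So the second term varies by at most $2M$.

The two phases and the jump between them thus contribute at most $8M$. There are at most $1+b^2$ exceptional pairs. Each occupies one interval and adds at most $4M$. In all cases, $|\Delta_i(0)|$ plus the total variation of $\Delta_i$ is at most $(13+4b^2)M$.

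Expanding $\Delta_i$ into its initial value and its jumps writes $\Delta_i\circ q$ as a linear combination of members of $\mathcal T_q$, with absolute coefficients summing to at most this amount. So the conditional expectation of term $i$ in (6) has absolute value at most $(13+4b^2)M\,\|a_1-a_0\|_q$.

The count $S$ is binomial with parameters $n-1$ and $\mathrm Ea_\lambda$, so $\mathrm E[1/(S+1)]\le1/(n\,\mathrm Ea_\lambda)$. Summing over $i$ gives

$$\Big|\frac d{d\lambda}U_{n,\beta}(\sigma;a_\lambda)\Big|\le(13+4b^2)(1+b^{-1})\frac{\|a_1-a_0\|_q}{\mathrm Ea_\lambda}.$$

The constant $1$ is in $\mathcal T_q$. So if $\|a_1-a_0\|_q\le\mathrm Ea_0/2$, then $\mathrm Ea_\lambda\ge\mathrm Ea_0/2$, and integration proves the theorem. Otherwise the claimed bound exceeds $1$ and holds trivially.

For the corollary, note that $U_{n,\beta}(\mathrm{DTA}_q;q)\ge U_{n,\beta}(\mathrm{DTA}_\eta;q)$. Apply the theorem to each side with $a_0=\eta$ and $a_1=q$. ∎

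### A.3. Proof of Lemma 5

Fix the random indexing of $T$. Draw a uniformly random ordering $i_1,\dots,i_N$ of all of $T$, and run every round $t=N_0,\dots,2N_0-1$, computing $\gamma_t$ in each. Define $\gamma_t(c)$ for $c\in\mathcal G$ by the same formula.

Suppose the omitted example is chosen uniformly. Given $\tau$, the list in step 2 followed by that example has the law of $(i_1,\dots,i_{\tau+1})$. The computations in step 3 do not depend on which unrevealed point is the query. Therefore

$$\frac1N\sum_i\mathrm E[(y_i-v_i)c(x_i,v_i)]=\frac1{N_0}\,\mathrm E\sum_t\gamma_t(c).$$

Since $N_0\ge N/7$, it suffices to show that $\mathrm E\sum_t\gamma_t(c)\le C(\epsilon K+D/\epsilon)$.

**The inner loop.** Fix $t$. Use the inner product $\langle\mathbf u,\mathbf u'\rangle=|B_t|^{-1}\sum_{i\in B_t}u_iu_i'$, and let $\mathbf y$ be the vector of labels on $B_t$. Let $\mathbf c^l$ and $\mathbf g^l$ have coordinates $c_t(x_i,v_i^l)$ and $g^l(x_i)$. Clipping does not increase the distance to $\mathbf y$, and $\|\mathbf c^l-\mathbf g^l\|\le2$. So

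$$\|\mathbf y-\mathbf v^{l+1}\|^2\le\|\mathbf y-\mathbf v^l\|^2-\frac1N\langle\mathbf y-\mathbf v^l,\mathbf c^l-\mathbf g^l\rangle+\frac1{N^2}.$$

Summing over $l$ shows that the average of $\langle\mathbf y-\mathbf v^l,\mathbf c^l-\mathbf g^l\rangle$ is at most $2/N$. By the choice of $g^l$, we also have $\langle\mathbf y-\mathbf v^l,\mathbf g^l\rangle\le R_t(\mathbf y)-R_t(\mathbf v^l)$.

Let $\bar R_t$ be the average of $R_t(\mathbf v^l)$ over $l$, and let $\mathrm E_t$ denote expectation given $i_1,\dots,i_t$. Since $i_{t+1}$ is uniform on $B_t$,

$$\mathrm E_t\sum_c\omega_t(c)\gamma_t(c)=\frac1{N^2}\sum_l\langle\mathbf y-\mathbf v^l,\mathbf c^l\rangle\le R_t(\mathbf y)-\bar R_t+\frac2N. \tag{8}$$

For $g\in\mathcal G$, adding and subtracting the average of $y_ig(x_i)$ over $A_t$, and using $-g\in\mathcal G$, gives

$$\mathrm E_t\,\gamma_t(g)\le R_t(\mathbf y)+\bar R_t. \tag{9}$$

**The outer loop.** Let $\Gamma=\max_{c\in\mathcal C}\sum_t\gamma_t(c)$, which is nonnegative because $\mathcal C=-\mathcal C$. The usual potential argument for exponential weights, with $e^x\le1+x+x^2$ for $|x|\le1$, gives

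$$\Gamma\le\sum_{t,c}\omega_t(c)\gamma_t(c)+\epsilon\sum_{t,c}\omega_t(c)\gamma_t(c)^2+\frac{\ln|\mathcal C|}\epsilon.$$

Since $|y-v|\le2y+(v-y)$, we have $\gamma_t(c)^2\le|\gamma_t(c)|\le2y_{i_{t+1}}+\gamma_t(-1)$. So the middle term is at most $\epsilon(2K+\Gamma)$. Taking expectations, and using (8) and $\epsilon\le\frac12$,

$$\tfrac12\mathrm E\Gamma+\mathrm E\sum_t\bar R_t\le\mathrm E\sum_tR_t(\mathbf y)+1+2\epsilon K+\frac{\ln|\mathcal C|}\epsilon. \tag{10}$$

**The true labels.** We have $2t\le N$. An average over $B_t$ is the conditional expectation of the average over $i_{t+1},\dots,i_{2t}$. Exchanging $i_l$ with $i_{t+l}$ for any set of indices $l\le t$ preserves the law of the ordering. Jensen's inequality and symmetrization therefore give

$$\mathrm ER_t(\mathbf y)\le\frac2t\,\mathrm E\max_{g\in\mathcal G}\sum_{l\le t}\varsigma_l\,y_{i_l}\,g(x_{i_l}),$$

where the $\varsigma_l$ are independent random signs. Only the positive examples contribute, and there are at most $K$ of them.

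On at most $K$ points, a class of VC dimension $d$ satisfies $\mathrm E\max_h\sum_l\varsigma_lh(x_l)\le C\sqrt{Kd}$ (Devroye & Lugosi, 2001, Sections 3.2 and 4.3). By the contraction principle, the same bound holds with fixed multipliers $\pm w(x_l)$. Each of these $2|\mathcal W|$ maxima changes by at most $2$ when one sign changes, so it is sub-Gaussian with variance proxy $K$. Taking the largest of them adds at most $\sqrt{2K\ln(2|\mathcal W|)}$.

There are $N_0$ rounds, each with $t\ge N_0$. Thus

$$\mathrm E\sum_tR_t(\mathbf y)\le C\sqrt{KD}\le C(\epsilon K+D/\epsilon).$$

Since $\ln|\mathcal C|\le CD$, inequality (10) proves the lemma for $\mathcal C$. Inequalities (9) and (10) prove it for $\mathcal G$. ∎

### A.4. Proof of Theorem 6

The hypothesis gives $m\ge4D>9$, so every pool has at least four points. Let $K$ be the number of positive training examples. By the Chernoff bound, $K\le2\pi m$ except with probability $e^{-\pi m/3}\le\delta/2$.

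**One test.** Fix $c\in\mathcal C\cup\mathcal G$. For $\lfloor m/2\rfloor\le t<m$, let $W_t$ be the expectation over the seed of $(Y_{t+1}-v)\,c(X_{t+1},v)$, where $v=\mathrm{Score}(S_t,X_{t+1})$. Then $|W_t|\le1$. Put $u_t=\mathrm E[W_t\mid S_t]$. The population value $\mathrm E[(Y-v(X))\,c(X,v(X))]$ is the average of the $u_t$.

Let $\mathcal R_t$ be generated by the unordered sample $S_{t+1}$ and by examples $t+2,\dots,m$. These $\sigma$-fields decrease with $t$. Since Score is symmetric in its sample, $W_t$ is $\mathcal R_{t-1}$-measurable. Put $z_t=\mathrm E[(1-\epsilon W_t)^{-1}\mid\mathcal R_t]$. The two products

$$\prod_t\frac{1-\epsilon W_t}{1-\epsilon u_t}\qquad\text{and}\qquad\prod_t\frac{(1-\epsilon W_t)^{-1}}{z_t}$$

are positive and have mean $1$. For the first, integrate out the factors starting from the largest $t$. For the second, start from the smallest. By Markov's inequality, both are at most $1/\delta'$ with probability at least $1-2\delta'$.

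Multiply them and take logarithms. Using $-\ln(1-x)\ge x$, $\ln z\le z-1$, and $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le\frac12$, we obtain

$$\sum_tu_t\le\sum_t\mathrm E[W_t+2\epsilon W_t^2\mid\mathcal R_t]+\frac{2\ln(1/\delta')}\epsilon.$$

Given $\mathcal R_t$, example $t+1$ is a uniformly random member of $S_{t+1}$, and $t+1\ge m/2$. So Lemma 5 gives

$$\mathrm E[W_t\mid\mathcal R_t]\le\Lambda,\qquad\text{where }\Lambda=C(\epsilon K+D/\epsilon)/m.$$

Using $|y-v|\le2y+(v-y)$ and Lemma 5 with $c=-1$, we also get $\mathrm E[W_t^2\mid\mathcal R_t]\le4K/m+\Lambda$. There are at least $m/2$ values of $t$. Hence, if $K\le2\pi m$ and $\ln(1/\delta')\le CD$,

$$\mathrm E[(Y-v(X))\,c(X,v(X))]\le C\Big(\epsilon\pi+\frac D{\epsilon m}\Big)\le C\epsilon\pi. \tag{11}$$

**All thresholds.** Take the quantiles of $q(X)$ given $Y=1$ at the multiples of $\epsilon$. Let $\mathcal T'$ consist of both kinds of threshold classifier at these quantiles, together with the constants $0$ and $1$. It has $O(1/\epsilon)$ members. Each $h\in\mathcal T_q$ satisfies $h_1\le h\le h_2$ for some $h_1,h_2\in\mathcal T'$ with $\mathrm E[Y(h_2-h_1)]\le\epsilon\pi$.

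Apply (11) to every test in $\mathcal C$, and to $\pm wh'$ for all $w\in\mathcal W$ and $h'\in\mathcal T'$. These $O(|\mathcal W|/\epsilon^2)$ tests do not depend on the training set. So we can choose $\delta'$ with $\ln(1/\delta')\le CD$ and total failure probability at most $\delta/2$. Since $w,v\ge0$,

$$\mathrm E[w(Y-v)h_2]-\epsilon\pi\le\mathrm E[w(Y-v)h]\le\mathrm E[w(Y-v)h_1]+\epsilon\pi.$$

This proves the claim for $\mathcal T_q$. Each nonzero member of $\mathcal T_p$ equals $\mathrm I(p\ge j/L)$ for some $0\le j\le L$, and its expectation over $\xi$ is $\phi_j(v)$. So the tests in $\mathcal C$ prove the claim for $\mathcal T_p$. ∎

### A.5. Proof of Lemma 7

We have $\mathrm Ep_l=v_l$, $|p_l-v_l|\le1/L$ and $\mathrm{Var}\,p_l\le v_l/L$. Let $\mu=\sum_lv_l$ and $G_i(u;\mathbf r)=\prod_{l\ne i}(1-ur_l)$. If $\mathbf s$ has $k\ge1$ ones, then

$$f(\mathbf s;\mathbf r)=(1+b)\sum_{i:\,s_i=1}r_i\int_0^1t^{k+b-1}G_i(1-t^b;\mathbf r)\,dt.$$

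Each integral is at most $1/k$. Starting from $\mathbf r=\mathbf p$, first replace the factors $p_i$ by $v_i$, then replace the products. Using $t^k\le1$ and substituting $u=1-t^b$,

$$|f(\mathbf s;\mathbf p)-f(\mathbf s;\mathbf v)|\le\frac{1+b}L+\frac{1+b}b\sum_{i=1}^nv_i\int_0^1|G_i(u;\mathbf p)-G_i(u;\mathbf v)|\,du. \tag{12}$$

The right side does not depend on $\mathbf s$. By independence, $\mathrm EG_i(u;\mathbf p)=G_i(u;\mathbf v)$. The Efron–Stein inequality and the bound $\mathrm E(1-up_l)^2\le1-uv_l$ give

$$\mathrm{Var}\,G_i(u;\mathbf p)\le\sum_{l\ne i}\frac{u^2v_l}L\prod_{l'\ne i,l}(1-uv_{l'})\le\frac{u^2\mu}L\,e^{2-u\mu}.$$

So the sum in (12) has expectation at most

$$\frac{e\,\mu^{3/2}}{\sqrt L}\int_0^1ue^{-u\mu/2}\,du\le\frac e{\sqrt L}\min\Big(\frac{\mu^{3/2}}2,\frac4{\sqrt\mu}\Big)\le\frac7{\sqrt L}.$$

For $\mathbf s=\mathbf 0$, the difference is at most $|\prod_l(1-p_l)-\prod_l(1-v_l)|$. By the same variance calculation, its expectation is at most $\sqrt{\mu e^{1-\mu}/L}\le1/\sqrt L$. Thus

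$$\mathrm E\max_{\mathbf s}|f(\mathbf s;\mathbf p)-f(\mathbf s;\mathbf v)|\le(9+b+7/b)/\sqrt L.$$

Maximizing $f(\cdot\,;\mathbf p)$ in place of $f(\cdot\,;\mathbf v)$ loses at most twice this amount in expectation. ∎

### A.6. Proof of Theorem 1

Fix a training set for which the conclusion of Theorem 6 holds, and fix $n$, $\beta$ and $w$. Regard the seed as part of the instance. Then $v$ and $p$ are ordinary functions, and test instances remain i.i.d.

Under $P_w$, the positive rate is $\kappa_w\pi/\mathrm Ew$, where $\mathrm Ew$ is computed under $P$. Both $\|\eta-v\|_p$ and $\|\eta-v\|_q$, computed under $P_w$, are at most $C\epsilon\pi/\mathrm Ew$. For $\sigma\in\mathcal T_q\cup\{\mathrm{DTA}_q\}$ we therefore have

$$\begin{aligned}
U_{n,\beta}(\mathrm{DTA}_p;\eta)&\ge U_{n,\beta}(\mathrm{DTA}_p;v)-C_\beta\epsilon/\kappa_w\\
&\ge U_{n,\beta}(\sigma;v)-C_\beta\epsilon-C_\beta\epsilon/\kappa_w\\
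&\ge U_{n,\beta}(\sigma;\eta)-C_\beta\epsilon-2C_\beta\epsilon/\kappa_w.
\end{aligned}$$

The first line is Theorem 3 for the model $p$. The second is Lemma 7, applied conditionally on the instances and their scores $v$. The third is Theorem 3 for the model $q$. Since $\kappa_w\le1$, the result follows. ∎

### A.7. Proof of Theorem 8

We use the standard hypercube method (Devroye & Lugosi, 1995). Let $J=\lfloor(d-2)/2\rfloor\ge d/5$, and take points $x_+,x_0,x_1,x_1',\dots,x_J,x_J'$ shattered by $\mathcal H$. Let $\theta=1/(1+2b)$ and $0<\gamma\le\min(\frac12,b)$. For uniformly random signs $\varsigma_1,\dots,\varsigma_J$, define $P$ as follows.

- The point $x_+$ has mass $\pi/2$ and $\eta=1$.
- The points $x_j$ and $x_j'$ each have mass $\pi/(4J\theta)$, with $\eta(x_j)=\theta(1+\gamma\varsigma_j)$ and $\eta(x_j')=\theta(1-\gamma\varsigma_j)$.
- The point $x_0$ has the remaining mass $1-(1+b)\pi$ and $\eta=0$.

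The positive rate is $\pi$, and the law of $X$ does not depend on the signs.

For a prediction on the test set, let $a(x)$ be the fraction of test positions that hold $x$ and are predicted positive, truncated at $P(x)$. Put

$$\Phi(a)=\frac{\sum_xa(x)\eta(x)}{\sum_xa(x)+b\pi}.$$

As $n\to\infty$, $\mathrm E|F_\beta-(1+b)\Phi(a)|\to0$ uniformly over set classifiers. Indeed, the frequencies of the finitely many points converge. Given the instances and predictions, the fractions of positives and true positives have variance at most $1/n$. The denominator of $\Phi$ is at least $b\pi$. So it suffices to compare values of $\Phi$.

Since $(1-\theta)\pi/2=\theta b\pi$,

$$\Phi(a)-\theta\le\frac{\theta\gamma\sum_j\varsigma_j\,(a(x_j)-a(x_j'))}{\sum_xa(x)+b\pi}. \tag{13}$$

Some $h\in\mathcal H$ selects exactly $x_+$ and the better point of each pair. In the limit it gives equality in (13), with value $\theta\gamma/3$.

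For the learner, $a$ is independent of the signs given the training set $S$. So (13) gives

$$\mathrm E\Phi(a)-\theta\le\frac\gamma{4b}\,\mathrm E\big|\mathrm E[\varsigma_1\mid S]\big|.$$

The last expectation is the total variation distance between the laws of $S$ given $\varsigma_1=1$ and given $\varsigma_1=-1$. With the other signs fixed, the Kullback–Leibler divergence between these laws is $O(\pi m\gamma^2/J)$, with a constant depending only on $b$. By convexity and Pinsker's inequality, the distance is at most $2b\theta/3$ when $\gamma=c\sqrt{J/(\pi m)}$ and $c$ is small enough in terms of $b$.

Then $\mathrm E\Phi(a)-\theta\le\theta\gamma/6$. Averaged over the signs, the learner falls short by at least $(1+b)\theta\gamma/6-o(1)$, so it does so for some choice of signs. ∎

### A.8. Proof of Theorem 9

Let $\mathcal X=\{(N,j):N\ge1,\ 0\le j\le N+1\}$. Let $\mathcal Q$ consist of the indicators $q_{N,j}$ of the pairs $\{(N,0),(N,j)\}$ with $j\ge1$. Then $\mathcal H$ is $\mathcal Q$ together with the two constants. It shatters $\{(N,1),(N,2)\}$. Shattering three points would require three of these pairs to form a triangle, which is impossible. So $d=2$.

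Put $\Lambda=4(1+b)/\zeta$, $N=\lfloor1/(2\Lambda\pi)\rfloor$ and $c=1/(16\Lambda)$. Draw $j^*$ uniformly from $\{1,\dots,N+1\}$. Give $(N,0)$ mass $\pi$ and label $1$. Give each $(N,j)$ with $j\notin\{0,j^*\}$ mass $u=(1-\pi)/N$ and label $0$. Then $\eta=q_{N,j^*}$ almost surely. For small $\pi$, we have $\Lambda\pi\le u\le4\Lambda\pi\le\frac12$.

Let $Z$ be the number of these $N$ negative points that are absent from the training set. Then

$$\mathrm EZ=N(1-u)^m\ge Ne^{-2um}\ge N\sqrt\pi,$$

which tends to infinity as $\pi\to0$. The absence events are negatively correlated, so $\mathrm{Var}\,Z\le\mathrm EZ$. Given the training set, $j^*$ is uniform over the $Z+1$ unseen nonzero indices. Hence the learner selects $q_{N,j^*}$ with probability at most $\mathrm E[1/(Z+1)]$, which is below $\zeta/2$ for small $\pi$.

Suppose it selects another $q$. Since $q$ is binary, $\mathrm{DTA}_q$ and the thresholds of $q$ select no test instance, every test instance, or exactly those with $q=1$. Each such prediction is either empty or includes all copies of a negative point of mass $u$. As $n\to\infty$, its F-measure is at most $(1+b)\pi/u+o(1)\le\zeta/4+o(1)$. Averaging over $j^*$ completes the proof. ∎

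### A.9. Proof of Proposition 10

Let $P(x)=\frac1{11}$ and $P(x')=\frac{10}{11}$, with $\eta(x)=1$ and $\eta(x')=\frac1{10}$. Let $w$ be the indicator of $x'$, so that $\kappa_w=\frac12$. As $n\to\infty$, the best thresholds attain $F_1=\frac23$ under $P$ and $F_1=\frac2{11}$ under $P_w$.

An instance classifier that accepts $x'$ with probability $a$ attains at most $2(1+a)/(3+10a)$ under $P$, and $2a/(1+10a)$ under $P_w$. If $a\ge0.1$, the first value is at most $0.55$. If $a\le0.1$, the second is at most $0.1$. In both cases the shortfall exceeds $0.08$. ∎
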